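# Minimax-Optimal Certified Unlearning from Surrogate Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A deletion request may arrive after the training data have been discarded. Basaran et al. (2025) proposed to serve it with a Newton step computed on a surrogate dataset, and bounded the resulting distance to the retrained model in a large-sample approximation. We determine the optimal order of this distance. For smooth strongly convex losses, we prove a finite-sample, dimension-free bound that holds simultaneously for all forget sets up to a given size. We also prove a lower bound against every update rule. Once the source sample exceeds an explicit polynomial threshold, the bounds match up to a constant factor in the distribution shift, both sample sizes, the deletion budget, the condition number and the confidence level. For small shifts and forget fractions, the leading constant of the shift term is optimal as well. These results determine the order of the Gaussian noise needed to certify unlearning without the source data.

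## 1 Introduction

Certified unlearning removes samples from a trained model so that the result is statistically indistinguishable from retraining. The usual construction approximates the retrained model and adds noise proportional to a bound on the approximation error. That bound therefore determines how much accuracy the certificate costs.

Basaran et al. (2025) study this construction when the source dataset is unavailable. A model $w^*$ is trained on $n$ samples from a distribution $\rho$. The unlearning mechanism receives $w^*$, a forget set $\mathcal D_u$ of size $m$, and $n_s$ surrogate samples from a distribution $\nu$ with $\mathrm{TV}(\rho,\nu)\le\tau$. The loss is $L$-Lipschitz, $\alpha$-strongly convex, $\beta$-smooth and $\gamma$-Hessian Lipschitz. For sufficiently large $n,n_s>m\beta/\alpha$, their main theorem bounds the distance to the retrained model by

$$
\frac{2\gamma Lm^2}{\alpha^3n^2}+\frac{m(n-n_s)\beta+2mn_s\beta\tau}{(n\alpha-m\beta)(n_s\alpha-m\beta)}\,\|g_{\mathcal D_u}(w^*)\|, \tag{1}
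$$

where $g_{\mathcal D_u}$ is the average forget gradient.

This leaves three gaps. First, the proof identifies empirical Hessians with their expectations, so (1) has no sampling term. Second, at a fixed forget fraction, its first term persists however much data is available. Third, when $n_s\le n/2$, it is no better than the bound $m\|g_{\mathcal D_u}(w^*)\|/((n-m)\alpha)$ obtained by leaving the model unchanged. This raises a question:

- *How accurately can any method recover the retrained model from a finite surrogate dataset, when the forget set may be chosen after seeing the data?*

**Main Result.** Let $\kappa=\beta/\alpha$. Let $\Delta^\star$ be the smallest error that can be guaranteed, with probability $1-\eta$, for all forget sets of size at most $m$. We prove (Corollary 4.4) that

$$
\Delta^\star\asymp\frac{mL}{n}\left(\frac1\alpha-\frac1\beta\right)\min\left\{1,\ \kappa\tau+\sqrt{\frac{\kappa\log\frac{8n}{m\eta}}{\min(n,n_s)}}\right\}. \tag{2}
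$$

This holds when $m\kappa\le\theta n$ for any fixed $\theta<1$, $\eta$ is below an absolute constant, and $n$ exceeds a threshold independent of $m$, $n_s$ and the dimension $d$. The upper bound holds for every $d$, and the lower bound for $d\ge n/m$. There is no condition on $n_s$.

**Contributions.**

- We replace (1) by a finite-sample bound. Its Newton remainder and its term in $n-n_s$ are replaced by terms that vanish as the samples grow. The coefficient $2\beta$ of the shift becomes $\beta-\alpha$.
- We cover all forget sets at once with a factor $\sqrt{\log(n/m)}$, where a union bound would cost $\sqrt{m\log(n/m)}$. The key step bounds the Gaussian width of the set of all retrained models.
- We prove a matching lower bound, including the logarithm and the leading constant of the shift term. It also shows that a sampling term cannot be omitted.
- We obtain a certificate whose noise level is optimal, up to a constant, among Gaussian mechanisms of fixed variance.

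## 2 Related Works

***Certified Unlearning.*** Guo et al. (2020) and Sekhari et al. (2021) combine Newton updates with random perturbations, and Neel et al. (2021) use perturbed gradient descent. Van Waerebeke et al. (2026) use forget gradients for variance reduction. These methods need the retained data or statistics of the source data.

***Source-Free Unlearning.*** The surrogate setting is that of Basaran et al. (2025). Radić et al. (2026) and Cheng et al. (2026) prove impossibility results using datasets that the unlearner cannot distinguish. Our lower bound follows the same principle, but applies to i.i.d. samples with a prescribed shift.

The closest statistical result is due to Xie et al. (2026). They propose a gradient-corrected estimator based on a subsample of $n_s$ retained points. For squared loss, sub-Gaussian data and $d\ll\min(m,n_s)$, they obtain a minimax unlearning cost proportional to $(m/n)\sqrt{d/n_s}$. That result concerns one independently drawn forget set and an unshifted subsample. Ours covers non-quadratic losses, shifted surrogates, arbitrary dimension and all forget sets simultaneously. The two models differ, since their per-sample smoothness grows with $d$.

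***Techniques.*** Correcting a surrogate objective by a linear term is an established idea in distributed optimization (Shamir et al., 2014; Jordan et al., 2019). Our update is a variant of that construction and of the estimator of Xie et al. Our contribution is its sharp analysis and the lower bound. To handle the dependence of $w^*$ on the data, we adapt the dyadic decomposition that Bousquet et al. (2020) developed for stable algorithms, following Feldman and Vondrák (2019).

## 3 Preliminaries and Problem Formulation

A sample $z$ has loss $f_z:\mathbb R^d\to\mathbb R$ and gradient $g_z=\nabla f_z$. For a distribution $\mu$, write $g_\mu=\mathbb E_{z\sim\mu}g_z$. We identify a dataset with its empirical distribution. Norms are Euclidean for vectors and spectral for matrices.

The source dataset $\mathcal D\sim\rho^n$ and the surrogate dataset $\mathcal D_s\sim\nu^{n_s}$ are independent, and $\mathrm{TV}(\rho,\nu)\le\tau$. The trained model $w^*$ is the empirical risk minimizer, so $g_{\mathcal D}(w^*)=0$. A *request* is a subset $\mathcal D_u\subseteq\mathcal D$ of size at most $m$, where $1\le m<n$. The retrained model $w_r^*$ minimizes the loss on $\mathcal D\setminus\mathcal D_u$.

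**Certified Unlearning.** Two laws $P,Q$ are $(\epsilon,\delta)$-indistinguishable if $P(T)\le e^\epsilon Q(T)+\delta$ and $Q(T)\le e^\epsilon P(T)+\delta$ for all measurable $T$. We use the definition of Sekhari et al. (2021), with an explicit probability for unrepresentative samples.

**Definition 3.1.** A mechanism $\mathcal U$ is *$(\epsilon,\delta)$-certified with confidence $1-\eta$* if the following holds with probability at least $1-\eta$ over $(\mathcal D,\mathcal D_s)$. For every request, the laws of $\mathcal U(\mathcal D_u,w^*,\mathcal D_s)$ and $\mathcal U(\emptyset,w_r^*,\mathcal D_s)$ are $(\epsilon,\delta)$-indistinguishable.

**This work.** An *update* is a measurable map $(\mathcal D_u,w^*,\mathcal D_s)\mapsto\widehat w_r$. It may depend on the loss and all numerical parameters, but not on $\rho$ or $\nu$. It has *radius* $\Delta$ if

$$
\Pr\Big(\max_{|\mathcal D_u|\le m}\|w_r^*-\widehat w_r\|\le\Delta\Big)\ge1-\eta .
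$$

A *Gaussian mechanism* adds $\mathcal N(0,\sigma^2I)$ to an update that returns its input model on the empty request. The variance is fixed in advance, so both runs in Definition 3.1 use the same noise.

## 4 Methodology

The mechanism has three steps: gradient correction, model update and noise calibration. We work under the following assumption.

**Assumption 4.1.** For constants $0<\alpha<\beta$ and $\gamma\ge0$, every $f_z$ satisfies $\alpha I\preceq\nabla^2f_z\preceq\beta I$ and has a $\gamma$-Lipschitz Hessian. At the zero $w_\rho$ of $g_\rho$, we have $\|g_z(w_\rho)\|\le L$ for all $z$.

The gradient bound is needed at only one point. Throughout, we write

$$
p=\frac mn,\qquad N=\min(n,n_s),\qquad \Gamma=\frac{\gamma L}{\alpha^2},\qquad \Delta_0=pL\Big(\frac1\alpha-\frac1\beta\Big),
$$

$$
\Lambda=\log\frac8{p\eta},\qquad \ell=\log\frac{40n}\eta,\qquad \bar\alpha=\alpha-p\beta .
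$$

**1. Gradient correction.** The unknown function $g_{\mathcal D}$ vanishes at $w^*$. We estimate it by $g_{\mathcal D_s}(\cdot)-g_{\mathcal D_s}(w^*)$.

**2. Model update.** We define $\widehat w_r$ as the solution of

$$
g_{\mathcal D_s}(w)-g_{\mathcal D_s}(w^*)-\frac1n\sum_{z\in\mathcal D_u}g_z(w)=0. \tag{3}
$$

When $p\kappa<1$, the left side is the gradient of an $\bar\alpha$-strongly convex function. The solution therefore exists and is unique.

**3. Noise calibration.** Let $\Psi$ be the standard normal distribution function. For $\epsilon>0$ and $\delta\in(0,1)$, let $t_{\epsilon,\delta}>0$ solve

$$
\Psi(t/2-\epsilon/t)-e^\epsilon\,\Psi(-t/2-\epsilon/t)=\delta .
$$

Let $\Delta$ be the right side of (4) below, with $2L$ in place of $\|g_{\mathcal D_u}(w^*)\|$.

> **Algorithm 1: Unlearning with a corrected surrogate gradient**
>
> **Input:** $\mathcal D_u$, $w^*$, $\mathcal D_s$, $\Delta$, $\epsilon$, $\delta$.
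> 1. Compute $g_{\mathcal D_s}(w^*)$.
> 2. Solve (3) for $\widehat w_r$.
> 3. Return $\widehat w_r+\mathcal N(0,\sigma^2I)$ with $\sigma=\Delta/t_{\epsilon,\delta}$.

### 4.1 Theoretical Principles

**Theorem 4.2 (Upper bound).** Let Assumption 4.1 hold and let $\theta,\eta\in(0,1)$. Suppose $p\kappa\le\theta$ and $n\ge2\kappa^2\ell$. With probability at least $1-\eta$, every nonempty request satisfies $\|g_{\mathcal D_u}(w^*)\|\le2L$ and

$$
\|w_r^*-\widehat w_r\|\le\min\left\{C\Delta_0,\ \ \frac{mn(\beta-\alpha)\tau}{(n\alpha-m\beta)^2}\|g_{\mathcal D_u}(w^*)\|+C\Delta_0\sqrt{\frac{\kappa\Lambda}N}+C\,\frac{pL}\alpha\,\frac{\kappa^2(\kappa+\Gamma)\ell^2}n\right\}, \tag{4}
$$

where $C$ depends only on $\theta$.

*Proof.* See Appendix B. ∎

At $n_s=n$, the shift term in (4) is less than half of that in (1). The two terms after it tend to zero as the samples grow, even at a fixed forget fraction. The constant $\gamma$ enters at order $m\ell^2/n^2$, compared with $m^2/n^2$ in (1).

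To state optimality, let $\Delta^\star$ be the infimum of the numbers $R$ with the following property. For every loss, some update has radius $R$ under all pairs $(\rho,\nu)$ that satisfy Assumption 4.1 and $\mathrm{TV}(\rho,\nu)\le\tau$.

**Theorem 4.3 (Lower bound).** There are absolute constants $c,\eta_0>0$ and $C_0\ge1600$ such that, if $n\ge C_0\kappa$, $d\ge n/m$ and $\eta\le\eta_0$, then

$$
\Delta^\star\ge c\,\Delta_0\min\Big\{1,\ \kappa\tau+\sqrt{\kappa\Lambda/N}\Big\}.
$$

The hard losses are quadratic, so this holds for every $\gamma\ge0$.

*Proof.* See Appendix C. ∎

When $\gamma=\tau=0$ and $n_s=n$, expression (1) is zero, whereas $\Delta^\star>0$. Thus no update achieves (1) as a finite-sample guarantee.

**Corollary 4.4 (Minimax radius).** Suppose $p\kappa\le\theta<1$, $d\ge n/m$ and $\eta\le\eta_0$.

(a) If $n\ge C_0\kappa^5(\kappa+\Gamma)^2\ell^4/(\kappa-1)^2$, then (2) holds with constants depending only on $\theta$. The radius $\Delta$ of Algorithm 1 has this order.

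(b) Fix $\alpha,\beta,\gamma,L,\eta$. Along any sequence with $p\to0$, $\tau\to0$ and $\tau^2N/\Lambda\to\infty$,

$$
\Delta^\star=(1+o(1))\,\frac{mL(\beta-\alpha)\tau}{n\alpha^2},
$$

and update (3) attains this radius.

*Proof.* See Appendix C.1. ∎

**Theorem 4.5 (Certificate).** Under the hypotheses of Theorem 4.2, Algorithm 1 is $(\epsilon,\delta)$-certified with confidence $1-\eta$. Every Gaussian mechanism with this guarantee on all instances has $\sigma\ge\Delta^\star/t_{\epsilon,\delta}$. Hence, under the hypotheses of Corollary 4.4(a), the noise of Algorithm 1 is optimal up to a factor depending only on $\theta$.

*Proof.* See Appendix D. ∎

### 4.2 From Theory to Practice

***Computation.*** No Hessian is needed. Gradient descent for (3), started at $w^*$ with step $1/\beta$, contracts by a factor $1-\bar\alpha/\beta$ per step. On the event of Theorem 4.2, the initial error is at most $2pL/\bar\alpha$. Any number of steps above $(\beta/\bar\alpha)\log(2pL/(\bar\alpha\Delta))$ therefore gives radius $2\Delta$, and doubling $\sigma$ preserves the certificate.

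***Surrogate size.*** The sampling error due to the surrogate has at most the order of the shift term in (2) once $n_s\ge\Lambda/(\kappa\tau^2)$. The surrogate dataset can thus be far smaller than the source dataset.

***Other distances.*** The upper bound uses $\tau$ only through the inequality $\sup_w\|\nabla g_\rho(w)-\nabla g_\nu(w)\|\le(\beta-\alpha)\tau$. If the Hessian is $K$-Lipschitz in the sample, one may take $\tau=K\,\mathsf W_1(\rho,\nu)/(\beta-\alpha)$, where $\mathsf W_1$ is the Wasserstein distance. This can be small even for disjoint supports.

## 5 Conclusion

We determined the minimax error of unlearning from surrogate data, and with it the order of the Gaussian noise required for certification. A corrected surrogate gradient attains this error for all requests at once. The results are theoretical and, like those of Basaran et al., require a valid upper bound on the shift. We have not optimized the threshold on $n$, and we do not determine the minimax error for $m\kappa\ge n$.

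## A Probabilistic Tools

In Appendices A and B, $C$ denotes constants depending only on $\theta$, and $u\ge\Lambda$ is a tail parameter. The variables $s_i$ are independent uniform signs.

A *pool* is an indexed list of at most $2n$ samples. Let $\mathcal I$ be the collection of its subsets of size at most $m$, including $\emptyset$. For a family of vectors $a=(a_U)_{U\in\mathcal I}$ and a standard Gaussian vector $G$, define

$$
\omega(a)=\mathbb E\max_U\langle G,a_U\rangle,\qquad \mathrm{rad}(a)=\max_U\|a_U-a_\emptyset\|,\qquad |a|_u=\omega(a)+\sqrt u\,\mathrm{rad}(a).
$$

The Gaussian width $\omega$ is nonnegative and translation invariant. We use four standard facts.

**(F1) Vector Hoeffding inequality** (Pinelis, 1994). If $X_i$ are independent centered vectors with $\|X_i\|\le b_i$, then $\Pr(\|\sum X_i\|^2>2u\sum b_i^2)\le2e^{-u}$.

**(F2) Gaussian concentration.** If $F$ is $M$-Lipschitz, then $\Pr(F(G)-\mathbb EF(G)>t)\le e^{-t^2/(2M^2)}$ for $t>0$.

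**(F3) Sudakov–Fernique inequality** (see Vershynin, 2018). If $\|a_U-a_V\|\le\|b_U-b_V\|$ for all $U,V$, then $\omega(a)\le\omega(b)$. Consequently, if $\|a_U-a_V\|\le\|b_U-b_V\|+\|b'_U-b'_V\|$ and $\lambda,\lambda'>0$ satisfy $\lambda^{-2}+\lambda'^{-2}=1$, then

$$
\omega(a)\le\lambda\omega(b)+\lambda'\omega(b').
$$

This follows from Cauchy–Schwarz by comparison with the concatenation $(\lambda b,\lambda'b')$.

**(F4) Majorizing measure theorem** (Talagrand, 2014). There are sets $\mathcal I_j\subseteq\mathcal I$ with $|\mathcal I_j|\le2^{2^j}$ such that, for every $U$,

$$
\sum_{j\ge0}2^{j/2}\min_{V\in\mathcal I_j}\|a_U-a_V\|\le C\omega(a).
$$

**Lemma A.1 (Generic chaining).** Let $h_1,\dots,h_k:\mathcal I\to\mathbb R^d$ vanish at $\emptyset$. Suppose $\frac1k\sum_i\|h_i(U)-h_i(V)\|^2\le\|a_U-a_V\|^2$ for all $U,V$. With probability at least $1-e^{-u}$,

$$
\max_U\Big\|\sum_i s_ih_i(U)\Big\|\le C\sqrt k\,|a|_u .
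$$

*Proof.* Choose $j_0$ with $u\le2^{j_0}<2u$. For $j\ge j_0$, let $\pi_jU$ attain the minimum in (F4). We may take $\mathcal I_j=\mathcal I$ and $\pi_jU=U$ for large $j$. Set $\pi_{j_0-1}U=\emptyset$.

At level $j$ there are at most $4^{2^j}$ pairs $(\pi_jU,\pi_{j-1}U)$. Apply (F1) to each corresponding increment with tail parameter $4\cdot2^j$. The total failure probability is at most $\sum_{j\ge j_0}2(4e^{-4})^{2^j}\le e^{-u}$. Otherwise, telescoping and (F4) give

$$
\Big\|\sum_i s_ih_i(U)\Big\|\le C\sqrt k\sum_{j\ge j_0}2^{j/2}\|a_{\pi_jU}-a_{\pi_{j-1}U}\|\le C\sqrt k\,\big(\sqrt u\,\mathrm{rad}(a)+\omega(a)\big).\qquad∎
$$

**Lemma A.2 (Subset sums).** For each $j$ in the pool, let $h_j:\mathcal I\to\mathbb R^d$ satisfy $\|h_j(U)\|\le M$ and $\omega(h_j)\le\bar\omega$. Then $a_U=\frac1n\sum_{j\in U}h_j(U)$ satisfies

$$
\mathrm{rad}(a)\le pM,\qquad \omega(a)\le p\,(\bar\omega+3M\sqrt u).
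$$

*Proof.* The first claim is immediate. Put $Y_j=\max_V\langle G,h_j(V)\rangle$ and $t=M\sqrt{2u}$. For every $U$,

$$
\langle G,a_U\rangle\le p(\bar\omega+t)+\frac1n\sum_{j\in\text{pool}}(Y_j-\mathbb EY_j-t)_+ .
$$

By (F2), each positive part has expectation at most $(M^2/t)e^{-u}\le Mp/2$. There are at most $2n$ of them. ∎

## B Upper Bound for the Distance to the Retrained Model (Proof of Theorem 4.2)

For $U\in\mathcal I$, put $\Phi_U=\frac1n\sum_{j\in U}g_j$. For a distribution $\mu$ and a base point $x$, let $W_U^\mu(x)$ solve

$$
g_\mu(w)-\Phi_U(w)=g_\mu(x). \tag{5}
$$

The map $g_\mu-\Phi_U$ is $\bar\alpha$-strongly monotone, and $\bar\alpha\ge(1-\theta)\alpha$. We have $W^\mu_\emptyset(x)=x$. For $U=\mathcal D_u$,

$$
w_r^*=W_U^{\mathcal D}(w^*),\qquad \widehat w_r=W_U^{\mathcal D_s}(w^*).
$$

Call $x$ *admissible* if $\|x-w_\rho\|\le L/\beta$. In that case $\|g_z(x)\|\le2L$ for every $z$.

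We first compare the solutions for two distributions.

**Lemma B.1.** Write $W=W_U^\mu(x)$ and $W'=W_U^{\mu'}(x)$. Then:

1. $\|W-x\|\le\|\Phi_U(x)\|/\bar\alpha$.
2. $\|W'-W\|\le\|(g_{\mu'}-g_\mu)(W)-(g_{\mu'}-g_\mu)(x)\|/\bar\alpha$.
3. $\|W'-W\|\le(\beta-\alpha)\,\mathrm{TV}(\mu,\mu')\,\|\Phi_U(x)\|/\bar\alpha^2$.
4. If $x$ is admissible, then $\|W'-W\|\le C\Delta_0$.

*Proof.* By strong monotonicity, the distance from a point to the solution of (5) is at most the norm of its residual divided by $\bar\alpha$. Apply this to $x$ in the equation for $\mu$, and to $W$ in the equation for $\mu'$. This gives parts 1 and 2.

Write $\mu'-\mu=\mathrm{TV}(\mu,\mu')(\mu_+-\mu_-)$ for probability distributions $\mu_\pm$. Both matrices $\nabla g_{\mu_\pm}$ lie between $\alpha I$ and $\beta I$. Hence $g_{\mu'}-g_\mu$ is $(\beta-\alpha)\mathrm{TV}(\mu,\mu')$-Lipschitz, and part 3 follows from parts 1 and 2.

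For part 4, note that $\|\Phi_U(x)\|\le2pL$. Use part 3 if $\kappa\le2$, and part 1 for both solutions if $\kappa>2$. ∎

The next lemma is the main geometric step. Equation (5) bounds the width of the family of solutions in terms of that same width, with a coefficient below one.

**Lemma B.2.** Let $x,x'$ be admissible. Write

$$
W_U=W_U^\mu(x),\quad W'_U=W_U^\mu(x'),\quad v_U=g_\mu(W_U)-g_\mu(x),\quad c_U=W_U-W'_U,
$$

and put $r=\beta\|x-x'\|/\bar\alpha$. Then $\max_U\|c_U\|\le r$ and

$$
|v|_u\le CpL\sqrt u,\qquad |W|_u\le C\frac{pL}\alpha\sqrt u,\qquad |c|_u\le Cp(\kappa+\Gamma)\,r\sqrt u .
$$

*Proof.* By (5), $v_U=\frac1n\sum_{j\in U}g_j(W_U)$. Lemma B.1 gives $\|g_j(W_U)\|\le2L+2pL\beta/\bar\alpha\le CL$. Strong convexity and smoothness give

$$
\|W_U-W_V\|\le\|v_U-v_V\|/\alpha,\qquad \|g_j(W_U)-g_j(W_V)\|\le\kappa\|v_U-v_V\| .
$$

By (F3) and Lemma A.2, $\mathrm{rad}(v)\le CpL$ and

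$$
\omega(v)\le p\kappa\,\omega(v)+CpL\sqrt u .
$$

Since $p\kappa\le\theta<1$, this proves the bound on $v$. Another use of (F3) gives the bound on $W$, and the same bound holds for $W'$.

Subtracting the equations for $x$ and $x'$ gives $\bar\alpha\|c_U\|\le\|g_\mu(x)-g_\mu(x')\|$. Hence $\|c_U\|\le r$.

Let $g$ be $g_\mu$ or any $g_z$, and put $h_g(U)=g(W_U)-g(W'_U)$. Then

$$
h_g(U)-h_g(V)=\big[g(W'_U+c_U)-g(W'_U+c_V)\big]+\int_0^1\big[\nabla g(W'_U+tc_V)-\nabla g(W'_V+tc_V)\big]c_V\,dt .
$$

The first bracket has norm between $\alpha\|c_U-c_V\|$ and $\beta\|c_U-c_V\|$. The integral has norm at most $\gamma r\|W'_U-W'_V\|$. Therefore

$$
\|h_g(U)-h_g(V)\|\le\beta\|c_U-c_V\|+\gamma r\|W'_U-W'_V\|, \tag{6}
$$

$$
\alpha\|c_U-c_V\|\le\|h_g(U)-h_g(V)\|+\gamma r\|W'_U-W'_V\|. \tag{7}
$$

Put $y_U=h_{g_\mu}(U)$. By (5), $y_U-y_\emptyset=\frac1n\sum_{j\in U}h_{g_j}(U)$, and each summand has norm at most $\beta r$. Taking $V=\emptyset$ in (7) gives

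$$
\alpha\,\mathrm{rad}(c)\le p\beta r+\gamma r\,\mathrm{rad}(W').
$$

Now use (F3) with $\lambda=\theta^{-1/4}$. Inequalities (7) and (6), together with Lemma A.2, give

$$
\alpha\omega(c)\le\lambda\omega(y)+C\gamma r\omega(W'),\qquad
\omega(y)\le p\big(\lambda\beta\omega(c)+C\gamma r\omega(W')+3\beta r\sqrt u\big).
$$

Since $\lambda^2p\beta\le\sqrt\theta\,\alpha$, the term in $\omega(c)$ can be absorbed on the left. Thus $\alpha|c|_u\le Cr(p\beta\sqrt u+\gamma|W'|_u)$, which is the last claim. ∎

We next control the effect of halving a dataset. Let $Z=(z_i^+,z_i^-)_{i\le k}$ be a fixed list of $2k$ samples, and let $Z_s=(z_i^{s_i})_{i\le k}$. Define

$$
\xi_i=\tfrac12\big(g_{z_i^+}-g_{z_i^-}\big),\qquad \psi_i(U,x)=\xi_i(W_U^Z(x))-\xi_i(x).
$$

Since $g_{Z_s}-g_Z=\frac1k\sum_is_i\xi_i$, Lemma B.1(2) gives, for every $x$,

$$
\|W_U^{Z_{\pm s}}(x)-W_U^Z(x)\|\le\frac1{\bar\alpha k}\Big\|\sum_is_i\psi_i(U,x)\Big\|. \tag{8}
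$$

**Lemma B.3.** Fix $Z$, a pool and an admissible $x$. With probability at least $1-e^{-u}$, the right side of (8) is at most $C\Delta_0\sqrt{\kappa u/k}$ for all $U$.

*Proof.* We use the argument behind the Kantorovich inequality. For points $w,w'$, put $e_z=g_z(w)-g_z(w')$, and let $\bar e$ be its average over $Z$. We have $e_z=H_z(w-w')$ for a symmetric matrix with $\alpha I\preceq H_z\preceq\beta I$. Hence $H_z^2\preceq(\alpha+\beta)H_z-\alpha\beta I$. Averaging gives

$$
\frac1{2k}\sum_{z\in Z}\|e_z\|^2\le(\alpha+\beta)\|\bar e\|\|w-w'\|-\alpha\beta\|w-w'\|^2\le\frac{(\alpha+\beta)^2}{4\alpha\beta}\|\bar e\|^2 .
$$

Consequently,

$$
\frac1k\sum_i\|\xi_i(w)-\xi_i(w')\|^2\le\frac1{2k}\sum_{z\in Z}\|e_z-\bar e\|^2\le\frac{(\beta-\alpha)^2}{4\alpha\beta}\|g_Z(w)-g_Z(w')\|^2 .
$$

Apply Lemma A.1 with $a=\frac{\beta-\alpha}{2\sqrt{\alpha\beta}}\,v$, where $v$ is the family in Lemma B.2 for $\mu=Z$. The claim follows because $pL(\beta-\alpha)/(\alpha\sqrt{\alpha\beta})=\Delta_0\sqrt\kappa$. ∎

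Repeated doubling now handles a sample that is independent of the base point.

**Lemma B.4.** Fix a pool and an admissible $x$, and let $S_k\sim\mu^k$. With probability at least $1-2e^{-\Lambda}$,

$$
\max_U\|W_U^{S_k}(x)-W_U^\mu(x)\|\le C\Delta_0\sqrt{\kappa\Lambda/k}.
$$

*Proof.* Extend $S_k$ to an infinite i.i.d. sequence and put $k_j=2^jk$. The pair of empirical distributions $(S_{k_j},S_{k_{j+1}})$ has the law of $(Z_s,Z)$ for $Z\sim\mu^{2k_j}$. Apply Lemma B.3 with $u=\Lambda+j$. Outside an event of probability $\sum_{j\ge0}e^{-\Lambda-j}\le2e^{-\Lambda}$, we have for all $j$

$$
\max_U\big\|W_U^{S_{k_j}}(x)-W_U^{S_{k_{j+1}}}(x)\big\|\le C\Delta_0\sqrt{\kappa(\Lambda+j)/k_j}.
$$

By Lemma B.1(2) and the strong law of large numbers at finitely many fixed points, $W_U^{S_{k_j}}(x)\to W_U^\mu(x)$ almost surely. Summing over $j$ proves the claim. ∎

Lemma B.4 does not apply to $\mathcal D$, because both $w^*$ and the requests depend on it. The following lemma handles this dependence.

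**Lemma B.5.** Let $\mathcal D'$ be an independent copy of $\mathcal D$, and let $n\ge2\kappa^2\ell$. With probability at least $1-\eta/4-e^{-\Lambda}$, the model $w^*$ is admissible and

$$
\max_{U\subseteq\mathcal D,\,|U|\le m}\|W_U^{\mathcal D}(w^*)-W_U^{\mathcal D'}(w^*)\|\le C\Delta_0\sqrt{\frac{\kappa\Lambda}n}+C\frac{pL}\alpha\frac{\kappa^2(\kappa+\Gamma)\ell^2}n .
$$

*Proof.* Draw $Z\sim\rho^{2n}$ and independent signs, and realize $(\mathcal D,\mathcal D')$ as $(Z_s,Z_{-s})$. Take all of $Z$ as the pool, so that $\mathcal I$ does not depend on the signs. By (8), it suffices to bound

$$
\frac2{\bar\alpha n}\max_{U\in\mathcal I}\Big\|\sum_is_i\psi_i(U,w^*)\Big\| .
$$

*Step 1: a tree of base points.* Split $[n]$ recursively into two parts whose sizes differ by at most one, until only singletons remain. The tree has $2n-1$ nodes and depth at most $\lceil\log_2n\rceil$. Write $B^\uparrow$ for the parent of a node $B$.

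For each node $B$, and for $B=\emptyset$, let $x_B$ be the zero of

$$
g_Z+\frac1n\sum_{i\notin B}s_i\xi_i=\frac1n\Big(\sum_{i\notin B}g_{z_i^{s_i}}+\sum_{i\in B}\frac{g_{z_i^+}+g_{z_i^-}}2\Big).
$$

This map is $\alpha$-strongly monotone. The point $x_B$ does not depend on the signs in $B$, and $x_\emptyset=w^*$.

At $w_\rho$, the map is an average of $n$ independent centered vectors of norm at most $L$. By (F1), $x_B$ is admissible except with probability $2e^{-n/(2\kappa^2)}\le2e^{-\ell}$.

For a non-root node, strong monotonicity gives

$$
\|x_B-x_{B^\uparrow}\|\le\frac1{\alpha n}\Big\|\sum_{j\in B^\uparrow\setminus B}s_j\xi_j(x_{B^\uparrow})\Big\| .
$$

Condition on $Z$ and the signs outside $B^\uparrow$, and suppose $x_{B^\uparrow}$ is admissible. Since $|B^\uparrow\setminus B|\le2|B|$, (F1) shows that, except with probability $2e^{-\ell}$,

$$
\|x_B-x_{B^\uparrow}\|\le\frac{CL\sqrt{|B|\ell}}{\alpha n}. \tag{9}
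$$

Similarly, $\|x_\emptyset-x_{\{i\}}\|\le2L/(\alpha n)$ holds deterministically when $x_{\{i\}}$ is admissible.

*Step 2: changing the base point.* For admissible $x,x'$, put $h_i(U)=\psi_i(U,x)-\psi_i(U,x')$, so that $h_i(\emptyset)=0$. Use the notation of Lemma B.2 with $\mu=Z$. Applying (6) to $g_{z_i^+}$ and $g_{z_i^-}$ gives

$$
\|h_i(U)-h_i(V)\|\le\|a_U-a_V\|,\qquad a_U=\sqrt2\,(\beta c_U,\ \gamma rW'_U).
$$

By Lemma B.2,

$$
|a|_\ell\le Cp\beta\kappa(\kappa+\Gamma)\|x-x'\|\sqrt\ell . \tag{10}
$$

Take $x=x_B$ and $x'=x_{B^\uparrow}$. Both points are determined by $Z$ and the signs outside $B$. Condition on those variables, and suppose both points are admissible and (9) holds. By Lemma A.1, except with probability $e^{-\ell}$,

$$
\max_U\Big\|\sum_{i\in B}s_i\big[\psi_i(U,x_B)-\psi_i(U,x_{B^\uparrow})\big]\Big\|\le CpL\kappa^2(\kappa+\Gamma)\,\ell\,\frac{|B|}n . \tag{11}
$$

Since $\|h_i(U)\|\le\mathrm{rad}(a)\le|a|_\ell/\sqrt\ell$, inequality (10) also gives, when $x_\emptyset$ and $x_{\{i\}}$ are admissible,

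$$
\max_U\|\psi_i(U,x_\emptyset)-\psi_i(U,x_{\{i\}})\|\le CpL\kappa^2(\kappa+\Gamma)/n . \tag{12}
$$

*Step 3: summation.* By a union bound, all base points are admissible and (9), (11) and (12) hold throughout the tree, except with probability $10ne^{-\ell}=\eta/4$. For each $i$,

$$
\psi_i(U,w^*)=\psi_i(U,x_{[n]})+\sum_{B\ni i,\ B\ne[n]}\big[\psi_i(U,x_B)-\psi_i(U,x_{B^\uparrow})\big]+\big[\psi_i(U,x_\emptyset)-\psi_i(U,x_{\{i\}})\big].
$$

Multiply by $s_i$ and sum over $i$. The point $x_{[n]}$ depends only on $Z$, so Lemma B.3 controls the first sum, except with probability $e^{-\Lambda}$. The sizes of the non-root nodes add up to at most $n\lceil\log_2n\rceil\le Cn\ell$. By (11) and (12), the remaining sums have total norm at most $CpL\kappa^2(\kappa+\Gamma)\ell^2$. Multiplying by $2/(\bar\alpha n)$ completes the proof. ∎

**Proof of Theorem 4.2.** Introduce $\mathcal D'$ as in Lemma B.5, and evaluate every solution at the base point $w^*$. For $U=\mathcal D_u$,

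$$
\|w_r^*-\widehat w_r\|\le\|W_U^{\mathcal D}-W_U^{\mathcal D'}\|+\|W_U^{\mathcal D'}-W_U^\rho\|+\|W_U^\rho-W_U^\nu\|+\|W_U^\nu-W_U^{\mathcal D_s}\| .
$$

Lemma B.5 bounds the first term and makes $w^*$ admissible, which gives $\|g_{\mathcal D_u}(w^*)\|\le2L$. Conditionally on $\mathcal D$, Lemma B.4 with pool $\mathcal D$ bounds the second and fourth terms.

Since $\|\Phi_U(w^*)\|\le p\|g_{\mathcal D_u}(w^*)\|$, Lemma B.1(3) bounds the third term by the shift term in (4). Lemma B.1(4) gives the alternative bound $C\Delta_0$. All these estimates are uniform in $U$, and the total failure probability is at most $\eta/4+5e^{-\Lambda}\le\eta$. ∎

## C Lower Bound for Arbitrary Updates (Proof of Theorem 4.3)

We hide an unknown curvature in each of many coordinates. Random linear terms prevent $w^*$ from revealing these curvatures, while a suitable request forces the update to estimate any one of them.

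We may assume $m\le n/1600$. Otherwise, restrict to requests of size at most $\lfloor n/1600\rfloor$. This decreases $\Delta_0$ by at most a factor $3200$ and does not decrease $\Lambda$.

**The instances.** Let $J$ be an integer with $1\le J\le n/(1600m)$. A sample is a pair $z=(b,a)$ with $b\in\{0,1\}^J$ and $a\in\mathbb R^J$, $\|a\|\le L$. Its loss is

$$
f_z(w)=\frac\alpha2\|w\|^2+\frac{\beta-\alpha}2\sum_{j\le J}b_jw_j^2-\sum_{j\le J}a_jw_j .
$$

For $\mathbf q\in[0,1]^J$, define a distribution $P_{\mathbf q}$ as follows.

- With probability $1/2$, draw uniformly one of the $2J$ *markers* $(0,\pm Le_j)$.
- Otherwise draw a *bulk* sample with independent coordinates $b_j\sim\mathrm{Bernoulli}(q_j)$ and $a_j\sim\mathrm{Unif}[-L/\sqrt J,L/\sqrt J]$.

Every $P_{\mathbf q}$ has population minimizer $0$. Assumption 4.1 therefore holds with $\gamma=0$.

The *type* of a sample records whether it is bulk and, if not, which marker it is. Its law does not depend on $\mathbf q$. Let $k$ be the number of bulk samples in $\mathcal D$. Each marker has expected count $M=n/(4J)\ge400m$ in $\mathcal D$.

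Call coordinate $j$ *good* if both of its marker counts are within $10\sqrt M$ of $M$. Both counts are then at least $m$. By Chebyshev's inequality, a coordinate fails to be good with probability at most $1/50$. Markov's and Chebyshev's inequalities then show that, with probability at least $0.9$, at least $J/2$ coordinates are good and

$$
k\ge n/2-5\sqrt n\ge n/4 .
$$

Condition on all types in $\mathcal D$ and $\mathcal D_s$, with this event holding.

Let $A_j$ and $K_j$ be the sums of $a_j$ and $b_j$ over $\mathcal D$. Put $H_j=n\alpha+(\beta-\alpha)K_j$, so that $w_j^*=A_j/H_j$. For a good coordinate $j$, request the deletion of $m$ copies of $(0,-Le_j)$. This request is a fixed list and carries no further information. Coordinate $j$ of the retrained model is

$$
T_j=\frac{A_j+mL}{H_j-m\alpha}=w_j^*+\frac{m(L+\alpha w_j^*)}{H_j-m\alpha}. \tag{13}
$$

Let $O_j$ consist of $w_j^*$ and the $j$th coordinates of all surrogate samples.

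**Lemma C.1.** There is an absolute constant $c_1>0$ with the following property. Let $j$ be good, and let $0\le q<q'\le1/(2\kappa)$ with $kq'>1$. Let $Q_0$ and $Q_1$ be the laws of the data in coordinate $j$ with source parameters $q$ and $q'$, respectively, and a common surrogate parameter. Suppose

$$
2R<\frac{mL}{(n-m)\alpha+(\beta-\alpha)kq}-\frac{mL}{(n-m)\alpha+(\beta-\alpha)kq'}. \tag{14}
$$

For any estimator $\widehat T(O_j)$, the event $F=\{|\widehat T-T_j|>R\}$ satisfies $Q_0(F)+Q_1(F)\ge c_1$.

*Proof.* Consider the events $E_0=\{K_j\le kq\}$ and $E_1=\{kq'\le K_j\le8kq'\}$. On either event, $H_j\le5n\alpha$.

A binomial variable with mean greater than one is at least its mean with probability greater than $1/4$ (Greenberg and Mohri, 2014). Applied to $k-K_j$, this gives $Q_0(E_0)\ge1/4$. Applied to $K_j$ and combined with Markov's inequality, it gives $Q_1(E_1)\ge1/8$.

Put $S=L\sqrt{n/J}$. The markers contribute a fixed amount to $A_j$, of magnitude at most $20L\sqrt M=10S$. The rest of $A_j$ is a sum of $k$ i.i.d. centered uniform variables, with total variance in $[S^2/12,S^2/3]$. This sum is independent of $K_j$ and of the surrogate data.

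The densities of standardized sums of i.i.d. uniform variables converge uniformly to the normal density (Feller, 1971, Section XV.5). So, if $C_0$ is large enough, $A_j$ has density at least $c_0/S$ on $[0,5S]$, for an absolute constant $c_0>0$. Given the surrogate data and any value of $K_j$ in $E_0$ or $E_1$, the law of $w_j^*=A_j/H_j$ therefore dominates $c_0$ times the uniform law on $[0,S/(n\alpha)]$.

Fix an observation $O_j$ with $w_j^*$ in this interval. By (13) and (14), every target allowed by $E_0$ is more than $2R$ from every target allowed by $E_1$. The estimator thus fails throughout at least one of the two events. Integrating over the common uniform component and the common surrogate law gives $Q_0(F)+Q_1(F)\ge c_0/8$. ∎

For $\zeta\in(0,1]$, take $q=1/(4\kappa)$ and $q'=(1+\zeta)q$. Then $kq'>1$, and the right side of (14) is at least

$$
\frac{mL(\beta-\alpha)kq\zeta}{25n^2\alpha^2}\ge\frac{\Delta_0\zeta}{400}.
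$$

Lemma C.1 therefore applies with $R=\Delta_0\zeta/1000$. In the next two paragraphs, the surrogate parameter of $Q_0$ and $Q_1$ is $q$.

**The shift term.** Suppose $\tau>0$. Take $J=1$, $\zeta=\min\{1,\kappa\tau\}$ and $\nu=P_q$. Choose $\rho$ uniformly from $\{P_q,P_{q'}\}$, so that $\mathrm{TV}(\rho,\nu)\le q\zeta/2\le\tau$. By Lemma C.1, every update has error greater than $R$ with probability at least $0.45c_1$. This exceeds $\eta$ if $\eta_0$ is small enough. Hence

$$
\Delta^\star\ge\Delta_0\min\{1,\kappa\tau\}/1000 .
$$

**The sampling term.** Take $J=\lfloor n/(1600m)\rfloor$ and $\zeta=\min\{1,\sqrt{\kappa\Lambda/N}\}$. Draw the $q_j$ independently and uniformly from $\{q,q'\}$, and set $\rho=\nu=P_{\mathbf q}$.

Consider one good coordinate. Its law is the equal mixture of $Q_0$ and the law $Q_2$ in which both datasets have parameter $q'$. The law $Q_1$ differs from $Q_0$ in at most $n$ Bernoulli factors, and from $Q_2$ in at most $n_s$.

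The $\chi^2$-divergence between $\mathrm{Bernoulli}(q)$ and $\mathrm{Bernoulli}(q')$ is at most $2q\zeta^2=\zeta^2/(2\kappa)$ in either direction. By Cauchy–Schwarz, for some $i\in\{0,2\}$,

$$
Q_1(F)^2\le Q_i(F)\Big(1+\frac{\zeta^2}{2\kappa}\Big)^N\le Q_i(F)\,e^{\Lambda/2}.
$$

By Lemma C.1, either $Q_0(F)$ or $Q_1(F)$ is at least $c_1/2$. Thus every estimator based on $O_j$ fails under the mixture with probability at least $\pi=c_2e^{-\Lambda/2}$, where $c_2>0$ is absolute. Consequently,

$$
\mathbb E\sup_t\Pr\big(|t-T_j|\le R\mid O_j\big)\le1-\pi .
$$

Given the types, the pairs $(O_j,T_j)$ are independent across coordinates. The answers to all our requests are functions of $(O_1,\dots,O_J)$. Conditioning on these observations shows that all the answers are $R$-accurate with probability at most $(1-\pi)^{J/2}$.

Now $J\ge1/(3200p)$ and $e^{-\Lambda/2}=\sqrt{p\eta/8}$. The unconditional failure probability is therefore at least

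$$
0.9\big(1-e^{-J\pi/2}\big)\ge c_3\sqrt\eta>\eta
$$

for an absolute $c_3>0$ and small enough $\eta_0$. Some fixed $\mathbf q$ has at least this failure probability. Hence

$$
\Delta^\star\ge\Delta_0\min\{1,\sqrt{\kappa\Lambda/N}\}/1000 .
$$

Taking the larger of the two lower bounds proves Theorem 4.3. ∎

### C.1 Proof of Corollary 4.4

(a) The condition on $n$ implies the sample-size hypotheses of both theorems. It also makes the last term of (4) at most $C\Delta_0\sqrt{\kappa/n}$, which is absorbed by the preceding term. The shift term is at most $C\Delta_0\kappa\tau$. Thus Theorems 4.2 and 4.3 match.

(b) Apply Theorem 4.2 with failure probability $\eta/2$. By (F1) and strong convexity, $\|w^*-w_\rho\|=O(n^{-1/2})$ with probability at least $1-\eta/2$. On this event, $\|g_{\mathcal D_u}(w^*)\|\le(1+o(1))L$ uniformly over requests. The last two terms of (4) are $o(p\tau)$. This gives the upper bound.

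For the lower bound, take $J=1$, $\nu=P_{2\tau}$ and $\rho\in\{P_0,P_{4\tau}\}$. Both choices have $\mathrm{TV}(\rho,\nu)=\tau$. Eventually $p\le1/1600$, $4\tau\le1/(2\kappa)$ and $4k\tau>1$, so Lemma C.1 applies with $q=0$ and $q'=4\tau$. Since $k\ge n/2-5\sqrt n$, half the right side of (14) is at least

$$
(1-o(1))\,pL(\beta-\alpha)\tau/\alpha^2 .
$$

As for the shift term, every smaller radius fails with probability at least $0.45c_1>\eta$. ∎

## D Certified Unlearning Guarantee (Proof of Theorem 4.5)

Balle and Wang (2018) show that $\mathcal N(a,\sigma^2I)$ and $\mathcal N(b,\sigma^2I)$, with $a\ne b$, are $(\epsilon,\delta)$-indistinguishable if and only if

$$
\Psi(t/2-\epsilon/t)-e^\epsilon\,\Psi(-t/2-\epsilon/t)\le\delta,\qquad t=\|a-b\|/\sigma .
$$

The left side increases continuously from $0$ to $1$ as $t$ ranges over $(0,\infty)$. Indistinguishability is therefore equivalent to $\|a-b\|\le\sigma t_{\epsilon,\delta}$.

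For a Gaussian mechanism, the two laws in Definition 3.1 are $\mathcal N(\widehat w_r,\sigma^2I)$ and $\mathcal N(w_r^*,\sigma^2I)$. The mechanism is thus certified with confidence $1-\eta$ exactly when its update has radius $\sigma t_{\epsilon,\delta}$.

Update (3) returns its input model on the empty request, and it has radius $\Delta$ by Theorem 4.2. This proves the certificate. The definition of $\Delta^\star$ gives the lower bound on $\sigma$, and Corollary 4.4(a) gives $\Delta\le C\Delta^\star$. ∎
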